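# The training sample needed for information consistency in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Summary

This paper determines how much of the likelihood a fractional Bayes factor must spend on training when Gaussian graphical models need not be decomposable. We start from the improper prior behind the hyper-inverse Wishart $g$-prior and train it on a fraction $g=b/n$. Any $b>0$ gives a proper prior, and $b=1$ is the usual default. We show that the Bayes factors are information consistent for all nested pairs of graphs if and only if $b\ge2$. For $b\ge2$ they agree with a penalized likelihood ratio up to a factor bounded in terms of the model dimensions alone. For each $b<2$ there is a test of a single edge in which the likelihood ratio can tend to infinity while the Bayes factor tends to zero; when $b=1$, 37 vertices suffice. For $b<2$, moreover, every planar graph of sufficiently large treewidth, and hence every large square lattice, can be rejected with probability tending to one although it is true. Both failures occur at every fixed sample size that is at least the number of vertices, along sequences of ill-conditioned precision matrices. We also show that the implied regression test at a vertex is information consistent exactly when its neighbours form a complete set.

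*Some key words:* Fractional Bayes factor; $G$-Wishart distribution; Information paradox; Minimal training sample; Non-decomposable graph.

## 1. Fractional Bayes factors for arbitrary graphs

### 1·1. *Introduction*

A Bayes factor is information consistent if, at a fixed sample size, it diverges whenever the likelihood ratio does (Bayarri et al., 2012). Many conjugate analyses of the linear model lack this property (Liang et al., 2008; Mulder et al., 2021), and it is one of the main arguments that Carvalho & Scott (2009) give for their default treatment of Gaussian graphical models. Following O'Hagan (1995), they train an improper prior on a fraction $g$ of the likelihood. They recommend $g=1/n$, since one observation is a minimal training sample, and they prove information consistency for tests of a decomposable graph against the empty graph.

Decomposability plays no part in the definition of this procedure. On any graph the trained prior is a proper $G$-Wishart law (Roverato, 2002), a family that is widely used on non-decomposable graphs such as spatial lattices (Dobra et al., 2011). Only the closed form of the marginal likelihood is lost. Is one training observation still enough?

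It is not, but two are. In § 2 we prove a bound, uniform over the data, that gives information consistency for all nested graphs when $gn\ge2$. We also show that every $g$ is safe if either graph is decomposable and $n\ge3$, and we settle the question about conditional regressions left open in § 4·4 of Carvalho & Scott (2009). Our main results are in § 3, where we show that no constant smaller than 2 will do.

Earlier work has different aims. Consonni & La Rocca (2012) extend the closed-form fractional Bayes factors to directed acyclic graphs. Niu et al. (2021) and Lee & Cao (2021) prove large-sample consistency over decomposable graphs. For general graphs, Atay-Kayis & Massam (2005) and Uhler et al. (2018) show how to evaluate the $G$-Wishart normalizing constant, and Liu & Martin (2019) justify a Laplace approximation for large shape parameters. We instead need its behaviour when the shape parameter is small and the scale matrix is nearly degenerate.

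### 1·2. *Notation and priors*

Let $G=(V,E)$ have $p$ vertices, and put $d=p+|E|$. Let $\mathcal L_G$ be the $d$-dimensional space of symmetric matrices whose off-diagonal entries vanish outside $E$, and let $P_G$ be its cone of positive-definite matrices. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $c,c'$ for positive constants that may change between appearances.

The rows of the $n\times p$ matrix $X$ are independent $N(0,K^{-1})$ vectors, with $K\in P_G$ and $n\ge2$. With $S=X'X$, the likelihood is $L(K)=|K|^{n/2}\exp\{-\operatorname{tr}(KS)/2\}$. We always assume that its maximizer $\hat K$ exists for the largest graph under consideration; equivalently, $\operatorname{tr}(KS)\ge c\operatorname{tr}K$ on $P_G$. The maximum is $\hat L_G$.

The $G$-Wishart law $W_G(\delta,S)$ has normalizing constant
$$
I_G(\delta,S)=\int_{P_G}|K|^{\delta/2-1}\exp\{-\operatorname{tr}(KS)/2\}\,\mathrm dK .
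$$
This is finite for every $\delta>0$. Indeed, the free entries $\phi_{ij}$ of the Cholesky factor parameterize $P_G$ with Jacobian $2^p\prod\phi_{ii}^{\nu_i+1}$, where $\nu_i\ge0$ (Roverato, 2002), and $\operatorname{tr}K$ is at least their sum of squares. By rescaling $K$,
$$
I_G(\delta,tS)=t^{-p(\delta/2-1)-d}I_G(\delta,S). \tag{1}
$$

The following facts are standard.

**Lemma 1.** *Let $K\sim W_G(\delta,S)$, let $C$ be complete and let $R=V\setminus C$. Let $K^\circ$ be $K$ with $K_{CC}$ replaced by $K_{CR}K_{RR}^{-1}K_{RC}$, and put $W=K_{CC}-K^\circ_{CC}=\{(K^{-1})_{CC}\}^{-1}$.*

*(i) The matrix $W$ is Wishart with $\delta+|C|-1$ degrees of freedom and scale $S_{CC}^{-1}$. In particular, $a'K^{-1}a\sim a'Sa/\chi^2_\delta$ if $a$ is supported on $C$.*

*(ii) It is independent of $(K_{CR},K_{RR})$, whose free entries have density proportional to $|K_{RR}|^{\delta/2-1}\exp\{-\operatorname{tr}(K^\circ S)/2\}$.*

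*(iii) The trace $\operatorname{tr}(KS)$ is chi-squared on $p(\delta-2)+2d$ degrees of freedom.*

*Proof.* Replacing $K_{CC}$ by $W$ has unit Jacobian, and $W$ ranges over all positive-definite matrices. Also $|K|=|W||K_{RR}|$ and $\operatorname{tr}(KS)=\operatorname{tr}(WS_{CC})+\operatorname{tr}(K^\circ S)$. This gives (i) and (ii), and (iii) follows from (1). □

### 1·3. *Marginal likelihoods*

On a decomposable graph, the improper prior of Carvalho & Scott (2009) is $|K|^{-1}\mathrm dK$, by the Jacobian in Roverato (2000). We use this prior on every graph. Fix $0<g<1$ and call $b=gn$ the training size. The fractional prior is $W_G(b,gS)$, and the fractional marginal likelihood is
$$
Q_G=I_G(n,S)/I_G(b,gS).
$$
Write $\mathrm{FBF}(G_1:G_0)=Q_{G_1}/Q_{G_0}$ and $\mathrm{LR}(G_1:G_0)=\hat L_{G_1}/\hat L_{G_0}$. The test of $G_0\subset G_1$ is information consistent if, for fixed $n$ and $g$, $\mathrm{FBF}\to\infty$ along every sequence of datasets on which $\mathrm{LR}\to\infty$. For decomposable $G$, Theorem 1 of Carvalho & Scott (2009) and the determinant formula for $\hat K$ give
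$$
Q_G=c(G,n,g)\,\hat L_G^{1-g}. \tag{2}
$$

To see what replaces (2) in general, take $K\in P_G$ and let $\mathcal A_K=K^{-1/2}\mathcal L_GK^{-1/2}$. This space contains the identity, and we give it Euclidean measure. Define
$$
Z_G(\delta,K)=\int_{A\in\mathcal A_K,\,A\succ0}|A|^{\delta/2-1}\exp\{-\delta(\operatorname{tr}A-p)/2\}\,\mathrm dA .
$$
The likelihood equations state that $\operatorname{tr}(HS)=n\operatorname{tr}(H\hat K^{-1})$ for all $H\in\mathcal L_G$. Substituting $\hat K^{1/2}A\hat K^{1/2}$ for the precision matrix therefore gives
$$
Q_G=\hat L_G^{1-g}\,Z_G(n,\hat K)/Z_G(b,\hat K). \tag{3}
$$
We call $G$ *stable* at $b$ if $Z_G(b,K)$ is bounded over $K\in P_G$.

It will be convenient to regard matrices as quadratic forms. If $H_1,\dots,H_d$ is a basis of $\mathcal L_G$ and $A(\theta)=\sum\theta_kH_k$, then
$$
Z_G(\delta,K)=v\int_{A(\theta)\succ0}|K^{-1}A(\theta)|^{\delta/2-1}\exp\bigl(-\delta[\operatorname{tr}\{K^{-1}A(\theta)\}-p]/2\bigr)\,\mathrm d\theta, \tag{4}
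$$
where $v^2=\det\{\operatorname{tr}(K^{-1}H_kK^{-1}H_l)\}_{k,l}$. This expression is unchanged if all the forms are written in other linear coordinates.

## 2. Conditions for information consistency

### 2·1. *Training on two observations*

The next lemma is proved in the Appendix. It uses the kind of affine-invariant control of the log determinant that is familiar from interior-point methods (Nesterov & Nemirovskii, 1994).

**Lemma 2.** *For every $G$ and $K\in P_G$, $Z_G(\delta,K)$ is decreasing in $\delta$, and*
$$
(4d\delta)^{-d/2}\le Z_G(\delta,K)\le(900d/\delta)^{d/2}\qquad(\delta\ge2).
$$
*If $2-2/p<\delta<2$, then $Z_G(\delta,K)$ has a finite upper bound depending only on $\delta$ and $p$.*

**Theorem 1.** *If $gn\ge2$, then for every graph and every dataset for which $\hat K$ exists,*
$$
\bigl|\log Q_G-(1-g)\log\hat L_G-\tfrac12 d\log g\bigr|\le d\log(60d).
$$
*If $2-2/p<b<2$, the left-hand side has a finite bound depending only on $b$ and $p$.*

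*Proof.* Apply Lemma 2 to the numerator and denominator of (3). □

Thus every nested test is information consistent when $b\ge2$. There is also a frequentist consequence. For fixed $b\ge2$, $g=b/n$ and $G_0\subsetneq G_1$,
$$
\sup_{K\in P_{G_0}}\operatorname{pr}_K\{\mathrm{FBF}(G_1:G_0)>1\}\to0\qquad(n\to\infty). \tag{5}
$$
To see this, bound $\mathrm{LR}(G_1:G_0)$ by the likelihood ratio of the complete graph against the true $K$. The law of this ratio is free of $K$ and converges as $n\to\infty$, while Theorem 1 gives $\mathrm{FBF}\le c\,g^{1/2}\,\mathrm{LR}$.

### 2·2. *Tests involving a decomposable graph*

No condition on $g$ is needed when a decomposable graph lies between the two hypotheses. In particular, any graph may be tested against the empty graph.

**Theorem 2.** *Let $n\ge3$ and $0<g<1$. If $G_0\subseteq G^*\subseteq G_1$ with $G^*$ decomposable, then the test of $G_0$ against $G_1$ is information consistent.*

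*Proof.* Bayes factors and likelihood ratios both multiply along the chain. It is therefore enough to show, for each link, that the Bayes factor is bounded away from zero, and that the likelihood ratio is bounded whenever the Bayes factor is. For the lower link, (2), (3) and Lemma 2 give $\mathrm{FBF}(G^*:G_0)\ge c\,\mathrm{LR}(G^*:G_0)^{1-g}$, which proves both claims.

For the upper link, let $nK_*$ and $nK_1$ be the maximum likelihood estimates under $G^*$ and $G_1$. Put $A=K_*^{-1/2}KK_*^{-1/2}$ and $D=K_*^{1/2}SK_*^{1/2}$, and let
$$
J(\delta)=\int|A|^{\delta/2-1}\exp\{-\operatorname{tr}(AD)/2\}\,\mathrm dA,
$$
where $K$ ranges over $P_{G_1}$ and $\mathrm dA$ is Euclidean measure. By (1) and (2),
$$
\mathrm{FBF}(G_1:G^*)=cJ(n)/J(b)=c\,E|A|^{(n-b)/2},\qquad K\sim W_{G_1}(b,S).
$$
The clique–separator formula for $K_*$ (Lauritzen, 1996) gives
$$
\operatorname{tr}A^{-1}\le\sum_C\operatorname{tr}\{S_{CC}^{-1}(K^{-1})_{CC}\},
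$$
where the sum is over the cliques of $G^*$. By Lemma 1, each summand has a law free of $S$. Hence there is an $M$, also free of $S$, with $\operatorname{pr}(A\succeq I/M)\ge3/4$. This bounds the Bayes factor away from zero.

Now suppose that the Bayes factor is bounded above along a sequence of datasets. Markov's inequality gives an $M'$ with $\operatorname{pr}(|A|\le M')\ge3/4$. With probability at least $1/2$, all eigenvalues of $A$ then lie in $[1/M,M'M^{p-1}]$. The integral defining $J(b)$ is bounded over this set. Thus $J(b)$ is bounded, and so is $J(n)$.

Let $A_1$ correspond to $K_1$, so that $\operatorname{tr}(A_1D)=\operatorname{tr}D=p$. On the unit ball centred at $A_1+I$ we have $A_1\preceq A\preceq A_1+2I$. Therefore $J(n)\ge c|A_1|^{n/2-1}e^{-3p/2}$, and $\mathrm{LR}(G_1:G^*)=|A_1|^{n/2}$ is bounded. □

### 2·3. *Tests for the regression at a vertex*

Let the vertex $v$ have a set $N$ of $k\ge1$ neighbours. Its regression on the other variables has precision $\phi=K_{vv}$ and coefficients $\beta=-K_{Nv}/K_{vv}$. The fractional marginal likelihood of this regression is
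$$
E\bigl[\phi^{\kappa/2}\exp\{-(1-g)\phi\|X_v-X_N\beta\|^2/2\}\bigr],\qquad K\sim W_G(b,gS). \tag{6}
$$
Here $\kappa=n-b$ for the power likelihood, or $\kappa=n$ if it is renormalized as in equation (13) of Carvalho & Scott (2009). The null regression is obtained by isolating $v$.

Those authors prove information consistency when $G$ is decomposable and $v$ starts a perfect elimination scheme, and they leave the other vertices open. The property fails at all of the other vertices.

**Theorem 3.** *Let $G$ be any graph, $n\ge p$ and $0<g<1$. The Bayes factor based on (6) diverges whenever the $F$ statistic of the regression does if and only if $N$ is complete.*

*Proof.* Divergence of $F$ is equivalent to $R^2\to1$. Suppose that $N$ is complete, and apply Lemma 1 to $C=N\cup\{v\}$. Row $v$ of $K_{CC}$ equals row $v$ of $W$. If $\hat\beta$ is the least-squares estimate, it follows that $g\phi\,\mathrm{RSS}$ and $g\phi(\beta-\hat\beta)'S_{NN}(\beta-\hat\beta)$ are independent $\chi^2_{b+k}$ and $\chi^2_k$ variables. Thus (6) is $c\,\mathrm{RSS}^{-\kappa/2}$, its null counterpart is $c'S_{vv}^{-\kappa/2}$, and the Bayes factor is a constant multiple of $(1-R^2)^{-\kappa/2}$.

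Otherwise, let $i,j\in N$ be non-adjacent. Take $S$ to be the identity except that $S_{vi}=S_{vj}=1/2$ and $S_{ij}=\rho\in(-1/2,1)$. This matrix is positive definite, and $R^2=\{2(1+\rho)\}^{-1}\to1$ as $\rho\downarrow-1/2$. Since $K_{ij}=0$, the fractional prior does not involve $\rho$. Hence (6) is at most the finite constant $E\phi^{\kappa/2}$, while the null marginal likelihood is fixed. □

## 3. Training on fewer than two observations

### 3·1. *A class of graphs*

When $b<2$, the integrand of $Z_G(b,K)$ contains a negative power of a determinant. We shall construct graphs on which a single parameter can make $m$ eigenvalues small at once. The construction labels vertices by vectors and studies the forms that vanish on the resulting subspace. This device comes from work on stress matrices and sparse semidefinite cones (Connelly, 1982; Agler et al., 1988).

Fix $m\ge6$ and three edge-disjoint spanning trees on $\{1,\dots,m\}$. For $m=6$, take the paths $126354$, $231465$ and $342516$; for larger $m$, attach each further vertex to vertex $h$ in tree $h$. The index $h\in\{1,2,3\}$ is read modulo 3.

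Colour each tree properly in black and white. Let $N_h$ have $(i,j)$ entry 1 if $i$ is black and adjacent to $j$ in tree $h$, and 0 otherwise. Put $T_h=I+N_h$. For diagonal $\Lambda$ we have $N_h\Lambda N_h=0$, so
$$
T_h^{-1}=I-N_h,\qquad T_h\Lambda T_h^{-1}=\Lambda+N_h\Lambda-\Lambda N_h .
$$
The off-diagonal entries of the last matrix are the differences $\Lambda_{jj}-\Lambda_{ii}$, placed at the nonzero positions of $N_h$. Since the trees are connected and edge-disjoint, for diagonal $\Lambda_h$,
$$
\textstyle\sum_hT_h\Lambda_hT_h^{-1}\text{ is symmetric only if each }\Lambda_h\text{ is a multiple of }I. \tag{7}
$$

We call $G$ a *triad of order $m$* if $V$ can be partitioned into blocks $V_1,V_2,V_3$ and a possibly empty remainder $V_0$, and each vertex $i$ in a block can be given a label $a_i\in\mathbb R^m$, so that the following conditions hold.

(a) In each block, every coordinate vector $e_k$ is a linear combination of the labels of some complete set. The linear relations among the labels of the block have a basis in which each relation is supported on a complete set.

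(b) Exactly $m$ edges join $V_h$ to $V_{h+1}$. The $k$th joins a vertex labelled $T_he_k$ in $V_h$ to one labelled $(T_h^{-1})'e_k$ in $V_{h+1}$.

(c) No set consisting of a vertex and its neighbours meets all three blocks.

The simplest triad has $6m$ vertices. It consists of three cliques of size $2m$, each pair joined by $m$ edges, with every vertex having exactly one neighbour outside its own clique. The labels are those prescribed by (b), and (a) and (c) are immediate.

### 3·2. *Instability of triads*

Let $\xi\in\mathbb R^p$ denote one observation on a triad, and identify $K$ with the form $\xi'K\xi$. Each representation $e_k=\sum\gamma_ia_i$ in (a), for block $h$, defines a coordinate $x_{hk}=\sum\gamma_i\xi_i$. Each basic relation $\sum\gamma_ia_i=0$ likewise defines a coordinate $\sum\gamma_i\xi_i$, and we collect these in a vector $z$. When $z=0$, we have $\xi_i=a_i'x_h$ for $i\in V_h$. Put
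$$
y=x_1+x_2+x_3,\qquad u=(x_1,x_2,\xi_{V_0}).
$$
Then $(y,u,z)$ is a linear coordinate system. Every coordinate of $x_h$, $u$ or $z$ is supported on a complete set, so its square belongs to $\mathcal L_G$.

Give the coordinates of $u$, $y$ and $z$ the weights 0, 1 and 3, respectively. Monomials of types $uu,uy,yy,uz,yz,zz$ then have weights $0,1,2,3,4,6$. Let $\mathcal L^j$ consist of the forms in $\mathcal L_G$ all of whose monomials have weight at least $j$.

**Lemma 3.** *The restrictions to $z=0$ of the forms in $\mathcal L^1$ are exactly the linear combinations of $\|y\|^2$, $y'x_1$ and $y'x_2$. Moreover, $\mathcal L^4=\mathcal L^6$.*

*Proof.* On $z=0$, a form $K\in\mathcal L_G$ becomes
$$
\sum_hx_h'\Phi_hx_h+2\sum_hx_h'B_hx_{h+1}+\sum_{f\in V_0}\xi_f\,\ell_f(x)+q(\xi_{V_0}),\qquad B_h=T_h\Lambda_hT_h^{-1}. \tag{8}
$$
Here $\Phi_h$ is symmetric, and the diagonal matrix $\Lambda_h$ holds the entries of $K$ on the edges in (b). By (c), each linear form $\ell_f$ omits at least one of $x_1,x_2,x_3$. The forms $\|x_h\|^2$ and $x_h'x_{h+1}$ all arise as restrictions, and hence so do the three forms in the statement.

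A form belongs to $\mathcal L^1$ precisely when (8) vanishes on $y=0$. Any two of the $x_h$ are unconstrained there, so this forces $q=0$ and $\ell_f=0$. Substituting $x_3=-x_1-x_2$, the part that is bilinear in $(x_1,x_2)$ gives
$$
\Phi_3+B_1-B_2'-B_3'=0 .
$$
Thus $B_1+B_2+B_3$ is symmetric, and (7) makes each $B_h$ a multiple of $I$. The last display and its cyclic counterparts then determine the $\Phi_h$. The space of restrictions has dimension at most three, which proves the first claim.

If $K\in\mathcal L^4$, then $K$ has no monomial involving $u$, so $K\xi=0$ whenever $y=z=0$. By (c), each row of $K$ vanishes on some block. Any $\xi$ with $z=0$ can be altered on that block alone so that $y=z=0$. Hence $K\xi=0$ whenever $z=0$, and $K$ has only monomials of type $zz$. □

Extend a basis of $\mathcal L^6$ successively to bases of $\mathcal L^3$, $\mathcal L^2$, $\mathcal L^1$ and $\mathcal L_G$. Call the result $H_1,\dots,H_d$, and let $\omega_k$ be the least weight of a monomial in $H_k$. By Lemma 3 we can arrange that $H_1,H_2,H_3$ restrict to $\|y\|^2,y'x_1,y'x_2$ on $z=0$, and that $H_4=\|u\|^2$ and $H_5=\|z\|^2$. Then $\omega_1=2$, $\omega_2=\omega_3=1$, and every other $\omega_k$ is 0, 3 or 6.

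For small $\tau>0$, let $A_\tau(\theta)$ be the matrix of the form $\sum_k\theta_k\tau^{-\omega_k}H_k$ in the scaled coordinates $(y/\tau,u,z/\tau^3)$. As $\tau\to0$, each scaled basis element converges to its part of lowest weight. These limits are linearly independent by construction, and they define $A_0(\theta)$. Index the last two groups of coordinates together by $r$. The weights show that
$$
A_\tau(\theta)_{yy}=\theta_1I+O(\tau^2\|\theta\|),\qquad A_\tau(\theta)_{yr}=O(|\theta_2|+|\theta_3|+\tau\|\theta\|). \tag{9}
$$
The second estimate uses the absence of basis elements with $\omega_k=4$.

Let $\theta^*$ have entries 1 in positions 1, 4 and 5, and 0 elsewhere. Then $A_\tau(\theta^*)=I+O(\tau)$, so that for small $\tau$,
$$
K_\tau=\tau^{-2}H_1+\|u\|^2+\tau^{-6}\|z\|^2\in P_G .
$$
Finally, define
$$
J_\tau(\delta,D)=\int_{A_\tau(\theta)\succ0}|A_\tau(\theta)|^{\delta/2-1}\exp[-\operatorname{tr}\{A_\tau(\theta)D\}/2]\,\mathrm d\theta .
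$$

**Lemma 4.** *Suppose that $\gamma=m(2-b)-4>0$. For small $\tau$, $J_\tau(b,D)\ge c\tau^{-\gamma}$ uniformly over bounded sets of positive-definite $D$. Also $Z_G(b,K_\tau)\ge c\tau^{-\gamma}$.*

*Proof.* Consider the region
$$
M\tau^2\le\theta_1\le2M\tau^2,\qquad|\theta_2|,|\theta_3|\le\tau,\qquad|\theta_k-\theta^*_k|\le\eta\quad(k\ge4).
$$
For a small fixed $\eta$ and small $\tau$, the eigenvalues of the $rr$ block lie in $[1/2,2]$. By (9), the Schur complement of this block is $\theta_1I+O(\tau^2)$, with a constant that does not depend on $M$ once $2M\tau^2\le1$.

Fix $M$ large. Throughout the region, $A_\tau(\theta)$ is then positive definite and bounded, with determinant of exact order $\tau^{2m}$. The volume of the region has order $\tau^4$, so $J_\tau(b,D)\ge c\tau^{4+m(b-2)}$.

The second claim follows from (4) in the scaled coordinates. There $K_\tau$ tends to $I$, and $v$ tends to a positive limit. □

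### 3·3. *Planar graphs and evidence against a true model*

Instability passes from triads to more familiar graphs through an operation due to Kelmans (1981). Given an edge $(i,j)$, form $G_{j\to i}$ by replacing $(j,k)$ with $(i,k)$ for every neighbour $k\ne i$ of $j$ that is not already a neighbour of $i$.

**Lemma 5.** *If $G_{j\to i}$ is unstable at $b$, then so is $G$.*

*Proof.* Replace the coordinate $\xi_j$ by $\zeta$, where $\xi_j=\xi_i+\epsilon\zeta$. A basis of $\mathcal L_G$ consists of its monomials not involving $\xi_j$, the forms $\zeta^2$ and $\zeta\xi_i$, the forms $\zeta\xi_k$ for common neighbours $k$ of $i$ and $j$, and the forms $(\xi_i+\epsilon\zeta)\xi_k$ for the remaining neighbours of $j$.

As $\epsilon\to0$, this tends to the monomial basis for $G_{j\to i}$. Given $K\in P_{G_{j\to i}}$, the same coefficients define $K^\epsilon\in P_G$ for small $\epsilon$. Fatou's lemma in (4) gives $\liminf Z_G(b,K^\epsilon)\ge Z_{G_{j\to i}}(b,K)$. □

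**Theorem 4.** *For each $0<b<2$ there is an integer $w(b)$ with the following property. Let $G$ be a triad of order $m>4/(2-b)$, or a planar graph of treewidth at least $w(b)$. Then $G$ is unstable at $b$. Moreover, there is a sequence $K_l\in P_G$ such that, for every $n\ge p$, $g=b/n$ and every decomposable $G^*\supset G$,*
$$
\mathrm{FBF}(G^*:G)\to\infty
$$
*in probability when the data are drawn with precision matrix $K_l$ and $l\to\infty$.*

*Proof.* Triads are unstable by Lemma 4. To treat planar graphs, we first construct a maximal planar triad $\Gamma$ of a fixed order $m\ge6$ with $m>4/(2-b)$.

Any ordered basis of $\mathbb R^m$ can be turned into any other by steps of the form $a_k\leftarrow\alpha a_k+\alpha'a_l$, with $|k-l|=1$ and $\alpha\ne0$. For block $h$, choose such a sequence of bases that starts at the columns of $(T_{h-1}^{-1})'$, passes through the standard basis and ends at the columns of $T_h$. Represent each basis by a row of $m$ labelled vertices forming a path. Join corresponding vertices in consecutive rows, and at each step also join the new $k$th vertex to the old $l$th vertex.

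Each label after the first row is now expressed through the preceding row by a relation supported on an edge or a triangle, so (a) holds. Joining the last row of $V_h$ to the first row of $V_{h+1}$, vertex by vertex, gives (b).

The result is a cylindrical grid with some diagonals. Put a new vertex in each quadrilateral face and join it to the four corners. In each of the two end faces put a cycle of new vertices, one for each boundary edge and joined to the ends of that edge, and then a central vertex joined to this cycle. Assign the new vertices to $V_0$. All faces are now triangles, so the graph $\Gamma$ is maximal planar. A vertex and its neighbours meet at most three consecutive rows, which gives (c).

Robertson & Seymour (1986) prove that every graph of sufficiently large treewidth contains a given planar graph as a minor. Let $w(b)$ be such a bound for $\Gamma$. Then $G$ has disjoint connected sets $U_v$, indexed by the vertices of $\Gamma$, such that $U_v$ and $U_{v'}$ are joined whenever $v$ and $v'$ are adjacent. Enlarge these sets so that they cover their component. Since $G$ is planar and $\Gamma$ is maximal planar, no other pair of sets is joined.

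Repeatedly choose an edge $(i,j)$ between two unmarked vertices of the same $U_v$, pass to $G_{j\to i}$ and mark $j$. On the unmarked vertices, this contracts the edge. It never changes which pairs of sets are joined. At the end, one unmarked vertex remains in each set, and these vertices induce $\Gamma$. The only unmarked neighbours of a vertex in $U_v$ correspond to $v$ or to neighbours of $v$ in $\Gamma$. Placing the marked vertices and all other components in $V_0$ therefore gives a triad. Lemmas 4 and 5 show that $G$ is unstable.

For either kind of graph, choose $K_l$ with $Z_G(b,K_l)\to\infty$. Write $X=\Xi K_l^{-1/2}$, where $\Xi$ has independent standard normal entries. Almost surely $\Xi'\Xi\succ0$, and
$$
Q_G=|K_l|^{(n-b)/2}\,\frac{\int|A|^{n/2-1}\exp\{-\operatorname{tr}(A\Xi'\Xi)/2\}\,\mathrm dA}{\int|A|^{b/2-1}\exp\{-g\operatorname{tr}(A\Xi'\Xi)/2\}\,\mathrm dA},
$$
with both integrals over the positive cone of $\mathcal A_{K_l}$. Bound $\Xi'\Xi$ above and below by multiples of $I$, and rescale $A$. The numerator is at most $cZ_G(n,K_l)$, which is bounded by Lemma 2, and the denominator is at least $c'Z_G(b,K_l)$. By (2), $Q_{G^*}\ge cL(K_l)^{1-g}=c'|K_l|^{(n-b)/2}$. The constants depend on $\Xi$ but not on $l$, so
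$$
\mathrm{FBF}(G^*:G)\ge c(\Xi)\,Z_G(b,K_l)\to\infty. \tag{10}
$$
□

The $k\times k$ square lattice has treewidth $k$, so the theorem covers all sufficiently large lattices. For these graphs and $G_1=G^*$, the supremum in (5) equals one at every $n\ge p$.

### 3·4. *An information paradox*

In Theorem 4 the Bayes factor finds evidence that the likelihood does not contain. It can also miss overwhelming evidence, even about a single edge.

**Theorem 5.** *Let $0<b<2$, let $G$ be a triad of order $m>4/(2-b)$ on $p$ vertices, and let $(i,j)$ be an edge with $i\in V_1$ and $j\in V_2$. Form $G_1$ by adding a vertex $0$ adjacent to $i$ and $j$, and form $G_0$ by deleting $(i,j)$ from $G_1$. For every $n\ge p+1$ and $g=b/n$, there is a sequence of precision matrices in $P_{G_1}$ under which, in probability,*
$$
\mathrm{LR}(G_1:G_0)\to\infty,\qquad\mathrm{FBF}(G_1:G_0)\to0 .
$$

*Proof.* Draw the original variables with precision matrix $K_\tau$, and put
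$$
X_0=X_j-X_i+\lambda\tau\varepsilon,
$$
where $\lambda>0$ and $\varepsilon\sim N(0,I_n)$ is independent of the other columns. The joint precision matrix lies in $P_{G_1}$. In the scaled coordinates, represent the original data as $\Xi A_\tau(\theta^*)^{-1/2}$, with $\Xi$ standard normal. Their cross-product matrix $D_\tau$ tends to $\Xi'\Xi\succ0$. We condition on $(\Xi,\varepsilon)$ and let $\tau\to0$ with $\lambda$ fixed.

*Step 1: the edge parameter under $G$.* Let $K\sim W_G(\delta,S)$, with $S$ restricted to the vertices of $G$. Its coordinate vector $\theta$ has density proportional to the integrand of $J_\tau(\delta,D_\tau)$. By (8), the entry $K_{ij}$ is determined by the restriction of $K$ to $z=0$. It equals 1 for $H_1$, and 0 for every $H_k$ with $\omega_k\ge3$. Hence
$$
\tau^2K_{ij}=\theta_1+O(\tau\|\theta\|).
$$
On the positive cone, $\operatorname{tr}\{A_\tau(\theta)D_\tau\}\ge c\|\theta\|$ uniformly for small $\tau$. If $\delta\ge2$, dominated convergence therefore applies to the density of $\theta$. It follows that $\tau^2K_{ij}$ converges in law to a variable $t_\delta$ with finite moments of all orders. Also $t_\delta>0$ almost surely, since $A_0(\theta)_{yy}=\theta_1I$.

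Now take $\delta=b$, and write $A=A_\tau(\theta)$. By Lemma 1(iii), $\theta$ is tight. Each coordinate indexed by $r$ is supported on a complete set, so Lemma 1(i) shows that $\operatorname{tr}(A^{-1})_{rr}$ is tight. For fixed $M,\eta>0$, consider the event
$$
\|\theta\|\le M,\qquad\operatorname{tr}(A^{-1})_{rr}\le M,\qquad\theta_1\ge\eta .
$$
On this event, for small $\tau$, (9) gives
$$
|A|=|A_{yy}|/|(A^{-1})_{rr}|\ge(\eta/2)^mM^{m-p}.
$$
Its probability is therefore at most $c/J_\tau(b,D_\tau)$, which tends to zero by Lemma 4. Positivity of $A_{yy}$ also gives $\theta_1\ge-O(\tau^2\|\theta\|)$. Thus $\tau^2K_{ij}$ converges in probability to $t_b=0$.

*Step 2: the density at zero under $G_1$.* Let $K\sim W_{G_1}(\delta,S)$ with $\delta\in\{b,2,n\}$, and apply Lemma 1 to $C=\{i,j,0\}$. This writes $K_{ij}=W_{ij}+Y$, where $Y=K^\circ_{ij}$ is independent of $W$.

Row 0 of $K^\circ$ vanishes. By Lemma 1(ii), $Y$ therefore has the same law as the corresponding variable for the graph $G$ and the complete set $\{i,j\}$. The cross-product matrix of $(X_i,X_j)$ has a positive-definite limit, so in that decomposition the Wishart part is tight. Step 1 now shows that $\tau^2Y$ converges in law to $t_\delta$.

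The $\{i,j\}$ block of $W$ is Wishart with $\nu=\delta+2$ degrees of freedom and scale $\Psi$, the corresponding block of $S_{CC}^{-1}$. The regression of $X_0$ on $(X_i,X_j)$ has coefficients tending to $(-1,1)$. Its residual sum of squares is $\lambda^2\tau^2\{\rho+o(1)\}$, where $\rho>0$ almost surely and does not depend on $\lambda$. Block inversion gives
$$
\tau^2\Psi\to\frac1{\lambda^2\rho}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$
By the Wishart Laplace transform, $-\tau^2W_{ij}$ has the law of $\alpha\chi-\alpha'\chi'$, where $\chi$ and $\chi'$ are independent $\chi^2_\nu$ variables and
$$
\alpha=\tfrac12\tau^2\{(\Psi_{ii}\Psi_{jj})^{1/2}-\Psi_{ij}\}\to(\lambda^2\rho)^{-1},\qquad
\alpha'=\tfrac12\tau^2\{(\Psi_{ii}\Psi_{jj})^{1/2}+\Psi_{ij}\}\to0 .
$$

We next use the density-ratio representation of Dickey (1971). By Tonelli's theorem,
$$
\pi_\delta:=I_{G_0}(\delta,S)/I_{G_1}(\delta,S)=E\,\varphi(-Y),
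$$
where $\varphi(s)$ is the integral of the density of $W$ over the slice $W_{ij}=s$. Integrating out all entries but $W_{ii}=w$ shows that $\varphi(s)$ is an exponential function of $s$ times
$$
\int_0^\infty w^{(\delta-1)/2}\exp(-cw-c's^2/w)\,\mathrm dw .
$$
Thus $\varphi$ is the continuous version of the density of $W_{ij}$.

Let $f_\nu$ be the $\chi^2_\nu$ density. Since $\nu>2$, it is bounded and continuous on the whole line, with $f_\nu(0)=0$. Consequently
$$
\tau^{-2}\pi_\delta=\alpha^{-1}E f_\nu\{(\tau^2Y+\alpha'\chi')/\alpha\}\to\lambda^2\rho\,Ef_{\delta+2}(\lambda^2\rho\,t_\delta). \tag{11}
$$

*Step 3: comparison of two training sizes.* By (1), the Bayes factor with training size $\delta$ is $(\delta/n)\pi_\delta/\pi_n$. Equation (11) shows that it converges to
$$
\frac\delta n\,\frac{Ef_{\delta+2}(\lambda^2\rho\,t_\delta)}{Ef_{n+2}(\lambda^2\rho\,t_n)},
$$
whose denominator is positive. For $\delta=b$ the limit is zero, whatever the value of $\lambda$.

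For $\delta=2$, dominated convergence shows that the limit is asymptotic to $c\lambda^{2-n}$ as $\lambda\to0$. By Theorem 1, the Bayes factor with training size 2 is at most a constant times $\mathrm{LR}^{1-2/n}$. Hence, almost surely,
$$
\lim_{\lambda\to0}\liminf_{\tau\to0}\mathrm{LR}(G_1:G_0)=\infty,
$$
while the Bayes factor with training size $b$ tends to zero for each $\lambda$. For each integer $l$, we can therefore choose first $\lambda$ and then $\tau$, nonrandomly, so that $\mathrm{LR}>l$ and $\mathrm{FBF}<1/l$ with probability at least $1-1/l$. □

Triads of every order $m\ge6$ exist, so Theorems 1 and 5 answer the question posed in § 1·1.

**Corollary 1.** *Fix $b>0$. The fractional Bayes factors with $g=b/n$ are information consistent for all nested pairs of graphs and all $n>b$ if and only if $b\ge2$.*

## 4. Choice of $g$

Propriety of the trained prior is the usual criterion for a minimal training sample, but here it gives too small an answer. For searches over unrestricted graphs, the results support $g=2/n$, the smallest choice of the form $b/n$ that is safe for all of them. Little is lost in tail behaviour. By Lemma 1, each coordinate of the fractional prior predictive law is then Student $t$ on two degrees of freedom, and still has infinite variance. Searches confined to decomposable graphs are unaffected.

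The threshold is approached quickly as the dimension grows. All graphs on $p$ vertices are stable when $b>2-2/p$. For $p\ge36$, the three-clique triad, padded with isolated vertices, is unstable when $b<2-4/\lfloor p/6\rfloor$. In particular, three cliques of size 12 are unstable for every $b<4/3$, and one more vertex gives the paradox of Theorem 5 at the default $b=1$.

The failures do require ill-conditioning, since $Z_G(b,K)$ is bounded on compact subsets of $P_G$. For triads the required ill-conditioning is only polynomial. The condition number of $K_\tau$ is $O(\tau^{-6})$, so by Lemma 4 and (10) the spurious Bayes factor grows at least as its power $\{m(2-b)-4\}/6$. We have not determined the smallest graph that is unstable at $b=1$, nor tried to make $w(b)$ small, and a characterization of the graphs that are stable at a given $b<2$ remains open.

## Appendix

*Proof of Lemma 2.* Put $\psi(A)=\operatorname{tr}A-p-\log|A|\ge0$ and $s=\|A-I\|$. The integrand of $Z_G(\delta,K)$ is
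$$
|A|^{-1}e^{-\delta\psi/2}=e^{p-\operatorname{tr}A}\,e^{-(\delta/2-1)\psi},
$$
which is decreasing in $\delta$.

Let $\delta\ge2$. On the ball $s\le\delta^{-1/2}/2$, we have $\psi\le s^2$ and $|A|\le(3/2)^p$. This ball contains a cube of side $(d\delta)^{-1/2}$. Hence
$$
Z_G(\delta,K)\ge e^{-1/8}(2/3)^p(d\delta)^{-d/2}\ge(4d\delta)^{-d/2}.
$$

For the upper bound, comparison with the $\ell_1$ norm gives $\int_{\mathbb R^d}e^{-\|x\|}\mathrm dx\le(2d^{1/2})^d$. If $2\le\delta\le4$, the integrand is at most $e^{p-\|A\|}$. If $\delta\ge4$, apply the inequality $x-1-\log x\ge(x-1)^2/\{2\max(1,x)\}$ to the eigenvalues of $A$ to obtain
$$
1+\operatorname{tr}A+(\delta/2-1)\psi\ge1+\operatorname{tr}A+\frac{\delta s^2}{8(1+\operatorname{tr}A)}\ge s(\delta/2)^{1/2}.
$$
In both cases $Z_G(\delta,K)\le e^{p+1}4^d(d/\delta)^{d/2}$. The stated bound follows from $p+1\le2d$ and $4e^2<30$.

Finally, let $2-2/p<\delta<2$. The measure $e^{-\delta\operatorname{tr}A/2}\mathrm dA$ on the positive cone of $\mathcal A_K$ has mass at most $(4d^{1/2}/\delta)^d$. The set on which the least eigenvalue $\mu$ exceeds $t$ is the translate of the cone by $tI$. Under the normalized measure, $\mu$ is therefore exponential with rate $\delta p/2$. Now $|A|^{\delta/2-1}\le\mu^{-p(1-\delta/2)}$, which has finite expectation because $p(1-\delta/2)<1$. □
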